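# Near-Optimal Algorithms for Robust and Partial Semi-Discrete Optimal Transport under General Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Raghvendra, Shirzadian and Yao compute robust and partial semi-discrete transport plans in $\mathbb R^d$, for the cost $\|a-b\|^p$ and with additive error $\varepsilon$, in $O(n^{d+1}(\Phi+n\log n)\log(\Delta/\varepsilon))$ time. Here $n$ is the number of sites, $\Delta$ is the diameter, and $\Phi$ is the time for a mass query. We reduce this to $O(n^{d+\eta}\Phi\log^{d+4}(\Delta/\varepsilon))$ expected time, for every fixed $d\ge2$, rational $p\ge1$ and $\eta>0$. The algorithm works for every semi-algebraic cost. We also show that the exponent $d$ is optimal for this class: for a polynomial cost of degree four, every randomized algorithm needs $\Omega(n^d)$ queries at inverse-polynomial accuracy. In the plane, $\Omega(n^2)$ queries are needed for $\|a-b\|^p$ itself whenever $p>1$ and $p\ne2$.

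## 1 Introduction

In semi-discrete optimal transport (OT), a continuous distribution $\mu$ on $\mathbb R^d$ is moved at minimum cost to a distribution $\nu$ on $n$ sites. Two variants limit the effect of outliers. In *$\lambda$-robust OT*, mass may be discarded at a price of $\lambda$ per unit. In *$\alpha$-partial OT*, only a mass of $\alpha$ has to be moved.

Optimal plans are described by additively weighted Voronoi diagrams [3, 6]. For a semi-algebraic cost, such a diagram has complexity $O(n^{d+\eta})$ [16]. We show that a highly accurate plan can be computed in about this much time.

**Related Work.** Agarwal, Raghvendra, Shirzadian and Yao gave an $n^{O(d)}\log(\Delta/\varepsilon)$-time algorithm for semi-discrete OT, assuming an oracle for the mass of a constant-complexity region [1]. They then obtained a faster algorithm for the quadratic cost [2]. The work closest to ours is their treatment of the robust and partial problems for $\|a-b\|^p$ [3, Theorem 4.4]. The bound is stated there as $n^{O(d)}\Phi\log(\Delta/\varepsilon)$, and the analysis gives
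$$O\big(n^{d+1}(\Phi+n\log n)\log(\Delta/\varepsilon)\big).$$
That theorem is worded with a triangle oracle, but the regions it weighs have curved boundaries. We therefore use the oracle of [1].

A cutting-plane method applied to the dual is another option, but its standard bound requires about $n\log(\Delta/\varepsilon)$ evaluations of the diagram. When $d$ is part of the input, computing the transport cost is #P-hard [17].

**Our Results.** First, we solve the robust and partial problems for every semi-algebraic cost in $O(n^{d+\eta}\Phi\log^{d+4}(1/\varepsilon))$ expected time, with costs scaled to $[0,1]$ (Theorem 4.3). Compared with [3], the exponent of $n$ drops from $d+2$ to $d+\eta$ in the running time, and from $d+1$ to $d+\eta$ in the number of queries.

Second, we prove a lower bound of $\Omega(n^d)$ queries for the cost $(\langle a,b\rangle-1)^2$ in every dimension $d\ge2$. In the plane we prove $\Omega(n^2)$ for $\|a-b\|^p$ with any $p>1$ other than $2$ (Theorem 5.3). For rational $p$ in this range, the planar exponent is therefore exactly $2$, compared with $4$ in the running time of [3].

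Our bound has a higher power of the logarithm, so [3] remains faster when the number of requested bits is a sufficiently large power of $n$. We claim no optimality for $p\in\{1,2\}$, where the diagrams can be much smaller, or for $\|a-b\|^p$ with $d\ge3$.

The algorithm repeatedly solves a problem whose reduced costs are correct only within a constant factor. This follows the general pattern of cost scaling and of exact-to-approximate reductions for flows; see [11] for a recent example. The main work is to represent these reduced costs in size $n^{d+\eta}$. Agarwal, Ezra and Sharir [5] decompose minimization diagrams into about $n^3$ simple cells when $d=3$. We need every dimension, and control of all reduced costs on each cell, so we give a direct construction.

## 2 Characterizing Near-Optimal Plans by Their Slack

**Partial and robust OT.** Fix $d\ge2$. Let $\mu$ be a probability distribution with a density, supported in a known cube $Q$. Let $\nu$ be a probability distribution on a set $B$ of $n$ sites. The cost satisfies $0\le c\le\Lambda$ on $Q\times B$. For $\|a-b\|^p$ one can take $\Lambda=O(\Delta^p)$.

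A *transport plan* $\tau$ is a measure on $Q\times B$ whose marginals are dominated by $\mu$ and $\nu$. Write $\mathrm M(\tau)$ for its mass. The robust problem minimizes $\int c\,d\tau+\lambda(1-\mathrm M(\tau))$. The partial problem minimizes $\int c\,d\tau$ subject to $\mathrm M(\tau)=\alpha$. A feasible plan is *$\varepsilon$-close* if its value is within $\varepsilon$ of the minimum.

**Model.** A set has *complexity* at most $\sigma$ if it is a Boolean combination of at most $\sigma$ polynomial inequalities of degree at most $\sigma$. A cost is *semi-algebraic* if its graph has constant complexity. This includes $\|a-b\|_q^p$ for fixed rational $p,q\ge1$.

An oracle returns the $\mu$-mass of any set of constant complexity in time $\Phi\ge1$. The constant may depend on $d$, $c$ and $\eta$, as may all hidden constants. We use a real RAM that can solve polynomial equations of constant degree and draw uniform random reals. An algorithm outputs the fraction of each point's mass that goes to each site, in a description that does not refer to the oracle.

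We use three standard facts about sets of constant complexity in fixed dimension [7].

- **(S1)** Their projections, boundaries and connected components have constant complexity and can be computed in constant time. Their boundaries have dimension less than $d$.
- **(S2)** Given $r$ such sets, a cylindrical decomposition splits $\mathbb R^d$, in $r^{O(1)}$ time, into cells of constant complexity on which membership in each set is constant.
- **(S3)** They cut out at most $r^v$ different subsets of any $r\ge2$ points, for a constant $v$. In particular, their VC-dimension is bounded.

**Reduction to balanced transport.** Scale the costs so that $\Lambda=1$. We may assume $\lambda\le1$. Otherwise we solve the problem for $\lambda=1$ and transport the leftover mass arbitrarily, which costs no more than discarding it at price $1$.

We use the standard dummy-point construction [9]. Add a source $*$ and a site $b_0$, each of mass $m_0$, and write $\bar\mu,\bar\nu,\bar B$ for the enlarged objects. All costs from $*$ are zero.

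- For the robust problem, set $m_0=1$ and $c(a,b_0)=\lambda$ for $a\in\mathbb R^d$.
- For the partial problem, set $m_0=1-\alpha$ and $c(a,b_0)=0$.

A feasible plan extends to a coupling of $\bar\mu$ and $\bar\nu$ with the same value: send its leftover mass to $b_0$ and fill all remaining demand from $*$. Conversely, restrict a coupling to $Q\times B$. In the robust case this gives a plan of the same value. In the partial case it gives a plan of the same cost and of mass at least $\alpha$, which we scale down to mass $\alpha$. It therefore suffices to find a coupling whose cost is within $\varepsilon$ of the minimum, which we call $\mathrm{OPT}$.

**Slack.** For weights $y:\bar B\to\mathbb R$, define
$$f_b(a)=c(a,b)-y(b),\qquad u(a)=\min_{b\in\bar B}f_b(a),\qquad s_y(a,b)=f_b(a)-u(a).$$
We call $s_y\ge0$ the *slack*. The dual objective is $\mathcal D_c(y)=\sum_b\bar\nu(b)y(b)+\int u\,d\bar\mu$, and we use the same notation for other cost functions. Every coupling $\pi$ satisfies
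$$\int c\,d\pi=\mathcal D_c(y)+\int s_y\,d\pi. \tag{1}$$
Hence $\mathrm{gap}(y):=\mathrm{OPT}-\mathcal D_c(y)\ge0$.

If the costs lie in $[0,W]$, we can *clip* the weights to $[0,W]$: shift them so that the largest is $W$, then raise the negative ones to $0$. The shift does not change the dual objective. The second step does not change $u$, so clipping never decreases the objective.

The next lemma shows that a constant-factor approximation of the slack is enough to halve the gap.

**Lemma 2.1.** *Suppose $\frac12s_y-\xi\le\tilde s\le s_y+\xi$ almost everywhere. Suppose a coupling $\pi$ and weights $h$ satisfy $\int\tilde s\,d\pi\le\mathcal D_{\tilde s}(h)+\xi$. Then*
$$\mathrm{gap}(y+h)+\tfrac12\Big(\int c\,d\pi-\mathrm{OPT}\Big)\le\tfrac12\,\mathrm{gap}(y)+5\xi .$$

*Proof.* The total mass is at most $2$, so
$$\mathcal D_c(y+h)-\mathcal D_c(y)=\mathcal D_{s_y}(h)\ge\mathcal D_{\tilde s}(h)-2\xi\ge\int\tilde s\,d\pi-3\xi\ge\tfrac12\int s_y\,d\pi-5\xi .$$
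The left side equals $\mathrm{gap}(y)-\mathrm{gap}(y+h)$. By (1), $\int s_y\,d\pi=\int c\,d\pi-\mathrm{OPT}+\mathrm{gap}(y)$. Rearranging gives the claim. $\square$

## 3 Partitioning Space by Slack

Fix weights $y:\bar B\to[0,1]$. In this section we partition $Q$ into regions on which all slacks are nearly constant. The complete proofs are in Appendix A.

**Rivals.** Say that $b$ *precedes* $b'$ at $a$ if $f_b(a)<f_{b'}(a)$, with ties broken by a fixed order of the sites. Suppose each site is given a list of other sites, its *rivals*. A site is *unbeaten* at $a$ if it precedes all its rivals there. With $q$ random rivals, about a $1/q$ fraction of the sites are unbeaten at a point. Well-chosen rivals do exponentially better.

**Lemma 3.1.** *For every constant $D\ge2$ there are integers $q=O(\log D)$ and $g=g(D)$ with the following property. Given $J\subseteq\bar B$, one can assign to each site of $J$ at most $q$ rivals from $J$, in $O(|J|)$ time, so that at every point of $\mathbb R^d$ at most $|J|/D+g$ sites of $J$ are unbeaten.*

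We combine this with Guth's polynomial partitioning theorem [10], in the algorithmic form of Agarwal, Aronov, Ezra and Zahl.

**Lemma 3.2** ([4, Theorem 4]). *Given $r$ sets in $\mathbb R^d$ of constant complexity and dimension less than $d$, and a constant $D\ge2$, one can compute in $O(r+1)$ expected time a nonzero polynomial $P$ of degree $O(D)$ with the following property. The set $\{P\ne0\}$ has at most $CD^d$ connected components, and each meets at most $Cr/D$ of the given sets. The constant $C$ does not depend on $D$.*

Repeated sets are allowed, since copies can be made distinct by adding an isolated point to each.

**Slack partitions.** Fix $\xi\in(0,\frac12]$. For $x,x'\ge0$, write $x\approx_\theta x'$ if $|\ln(x+\xi)-\ln(x'+\xi)|\le\theta$. The errors $\theta$ add when such relations are chained. Adding the same nonnegative number to both sides preserves the relation. For $S\subseteq\bar B$, put $u_S=\min_{b\in S}f_b$ and $s_S(a,b)=f_b(a)-u_S(a)$.

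**Lemma 3.3.** *Fix $\eta>0$. Let $|S|=m$, $\theta\in(0,\frac12]$ and $K=\lceil\log_{1+\theta}(1+2m/\xi)\rceil$. In $O((mK)^{d+\eta})$ expected time one can compute $O((mK)^{d+\eta})$ disjoint regions that cover $Q$ up to a null set, such that:*

1. *if $a$ and $a'$ lie in the same region, then $s_S(a,b)\approx_\theta s_S(a',b)$ for all $b\in S$;*
2. *each region is split, up to a null set, into disjoint open cells of constant complexity, with $O((mK)^{d+\eta})$ cells in total;*
3. *for any covered point $a$, its region and the value $u_S(a)$ can be found in $O(\log(mK))$ time.*

*Proof Sketch.* Apply Lemma 3.2 to the bisectors between sites and their rivals. In each component, all but an $O(\log D/D)$ fraction of the sites are beaten throughout by a fixed rival. Such a site is retired. Its slack is the slack of that rival plus one fixed nonnegative function, so only $K$ level sets of this function need further attention. We recurse on the remaining sites and the level sets together. $\square$

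## 4 A Highly Accurate Algorithm for General Costs

### 4.1 A Sparse Network

Joining every region to every site would give about $n^{d+1}$ arcs. We avoid this by rounding a point again each time the set of candidate sites is halved.

Take a balanced binary tree of height $H=\lceil\log_2(n+1)\rceil$ whose leaves are the sites of $\bar B$. Identify each node with the set $S$ of sites below it. Apply Lemma 3.3 to every internal node with $\theta=1/(4H+4)$. A leaf has zero slack and gets the single region $Q$.

**Vertices and arcs.** For each root region $X$ of positive mass, choose a point $a_X$ uniformly from a ball inside $X$. Almost surely, these points are covered by all the partitions. Create a source $(\bar B,a_X)$ with supply $\mu(X)$.

Now proceed down the tree. Given a vertex $(S,a)$ and a child $S'$ of $S$, locate $a$ in the partition for $S'$. Let $a'$ be the first point that was located in this region, possibly $a$ itself. Add the arc
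$$(S,a)\to(S',a')\qquad\text{of length }\ u_{S'}(a)-u_S(a)\ge0 .$$
The single vertex at a leaf $\{b\}$ is a sink with demand $\bar\nu(b)$. The source $*$ has supply $m_0$ and an arc of length $s_y(*,b)$ to each sink $b$.

The *cost* of an arc is $\frac34$ of its length, rounded down to a multiple of $\xi/(2H)$. Each source has exactly one path to each sink. For $a\in X$, let $\tilde s(a,b)$ be the cost of the path from $(\bar B,a_X)$ to $b$. Define $\tilde s(*,b)$ in the same way.

**Lemma 4.1.** *Almost everywhere, $\frac12s_y-\xi\le\tilde s\le s_y+\xi$.*

**Lemma 4.2.** *If the network has $N$ vertices and arcs in total, then in $N^{1+o(1)}\log^2(N/\xi)$ time one can compute a coupling $\pi$ of $\bar\mu$ and $\bar\nu$ and weights $h$ with $\int\tilde s\,d\pi\le\mathcal D_{\tilde s}(h)+\xi$.*

Both lemmas are proved in Appendix B.

### 4.2 The Algorithm

Let $\varepsilon\le\frac12$. Set $\xi=\varepsilon/40$ and $y=0$. Repeat the following steps $T=\lceil\log_2(2/\varepsilon)\rceil+1$ times.

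1. *Building the network:* Compute the slack partitions for $y$, query the masses of the cells at the root, and build the network.
2. *Solving the rounded problem:* Compute $\pi$ and $h$ by Lemma 4.2.
3. *Updating the weights:* Replace $y$ by $y+h$ and clip it to $[0,1]$.

Return the plan obtained from the last coupling $\pi$.

### 4.3 Analysis

**Correctness.** Initially $\mathrm{gap}(y)\le1$. By Lemmas 2.1, 4.1 and 4.2, a round turns a gap of $\Gamma$ into a gap of at most $\Gamma/2+5\xi$. The last round therefore starts with a gap of at most $2^{1-T}+10\xi\le\frac34\varepsilon$. Applying Lemma 2.1 to that round gives
$$\int c\,d\pi-\mathrm{OPT}\le\tfrac34\varepsilon+10\xi=\varepsilon .$$

**Efficiency.** Let $L=\log_2(1/\varepsilon)$ and use Lemma 3.3 with a small constant $\eta'$. Every node has $K=O(L\log^2n)$. The sum of $|S|^{d+\eta'}$ over the tree is $O(n^{d+\eta'})$. Each region contributes at most one vertex, and each vertex other than $*$ has at most two outgoing arcs. Hence the network size, the number of queries and the expected time for the partitions are all bounded by
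$$N=O\big((nL\log^2n)^{d+\eta'}\big).$$
A round takes $O(N\Phi)+N^{1+o(1)}\log^2(N/\xi)$ expected time, and there are $O(L)$ rounds. Choosing $\eta'$ small enough and undoing the scaling gives our main theorem.

**Theorem 4.4.** *Fix $d\ge2$, a semi-algebraic cost $c$, and $\eta>0$. Let $\mu$ be a distribution with a density on a cube $Q\subset\mathbb R^d$, given by a mass oracle with query time $\Phi$. Let $\nu$ be a distribution on a set $B$ of $n$ sites, and suppose $0\le c\le\Lambda$ on $Q\times B$. For any $\lambda>0$, $\alpha\in[0,1]$ and $0<\varepsilon\le\Lambda/2$, an $\varepsilon$-close $\lambda$-robust plan and an $\varepsilon$-close $\alpha$-partial plan can be computed, with probability one, in expected time*
$$O\big(n^{d+\eta}\,\Phi\,\log^{d+4}(\Lambda/\varepsilon)\big).$$

## 5 A Matching Lower Bound

A large diagram does not by itself force many queries, since one query may cut through many cells. We hide a small perturbation of $\mu$ near one of many ties between sites, and arrange that no query can test more than a constant number of these ties.

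**Tie configurations.** Fix $k\ge2$ and a nonnegative, locally Lipschitz cost. A *tie configuration of order $k$* consists, for every large $m$, of

- sites $b_{l,i}$ with weights $y^0_{l,i}$, for $l\in[k]$ and $i\in[m]$;
- a number $\rho$ with $m^{-O(1)}\le\rho\le1$;
- a map $P_I:[0,\rho]^k\to\mathbb R^d$ for each tuple $I=(i_1,\dots,i_k)\in[m]^k$.

All sites and all points $P_I(h)$ must lie in a bounded set independent of $m$. Writing $f_{l,i}=c(\cdot,b_{l,i})-y^0_{l,i}$, we also require:

- **(T1)** For each $I$ and $h$ there is a number $r$ such that, at $P_I(h)$, we have $f_{l,i_l}=r+h_l$ for all $l$, and $f_{l,i}\ge r+2\rho$ for all other sites.
- **(T2)** When one coordinate of $h$ increases, $P_I(h)$ moves monotonically along a line.

**Lemma 5.1.** *Suppose the cost has a tie configuration of order $k$, and fix any constant bound on the complexity of queries. For some constant $\lambda$ and some $\varepsilon=n^{-O(1)}$, every randomized algorithm that returns an $\varepsilon$-close $\lambda$-robust plan with probability at least $2/3$ makes $\Omega(n^k)$ queries on some instance with at most $n$ sites. The same holds for $1$-partial plans. In these instances $Q$ has constant size, and the density of $\mu$ is within a factor $2$ of uniform.*

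**Lemma 5.2.** *The cost $(\langle a,b\rangle-1)^2$ on $\mathbb R^d$ has a tie configuration of order $d$. For $p>1$ and $p\ne2$, the cost $\|a-b\|^p$ on $\mathbb R^2$ has one of order $2$.*

The proofs are in Appendix C. The planar construction uses the fact that weighted Voronoi cells of non-quadratic costs can be disconnected, a phenomenon known from Loeper's work on the regularity of transport maps [15]. The two lemmas give the following theorem.

**Theorem 5.3.** *At accuracy $\varepsilon=n^{-O(1)}$, robust and partial semi-discrete OT require $\Omega(n^d)$ mass queries in the worst case, even for randomized algorithms, in each of these settings:*

1. *$d\ge2$ and $c(a,b)=(\langle a,b\rangle-1)^2$;*
2. *$d=2$ and $c(a,b)=\|a-b\|^p$, with $p>1$ and $p\ne2$.*

## 6 Discussion

Theorems 4.4 and 5.3 determine the exponent of $n$ for the class of semi-algebraic costs in every fixed dimension, and for each rational $p>1$ other than $2$ in the plane. We do not know the right exponent for a general power $\|a-b\|^p$ when $d\ge3$. We also do not know whether the exponent $d+\eta$ can be combined with a single factor of $\log(\Lambda/\varepsilon)$.

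## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The proof combines majority comparisons, nets and the minimax theorem. Alon et al. [14] use these tools to find dominating sets in majority tournaments.

It suffices to treat a group of exactly $g$ sites and leave at most $g/D$ of them unbeaten at every point. We can then split $J$ into such groups and give empty lists to the fewer than $g$ remaining sites. Since $g$ is constant, good lists for a group can be found in constant time by exhaustive search, using (S2). So we only need to prove that they exist.

Put $\gamma=1/(3D)$. By (S2), the points of $\mathbb R^d$ induce only $g^{O(1)}$ different precedence orders on the group. Let $Z$ contain one point for each order.

**Lists for one distribution.** Let $w$ be a probability distribution on $Z$. The set where a site with at most $q$ rivals is unbeaten is an intersection of at most $q$ sets of constant complexity. By (S3), such intersections have VC-dimension $O(q\log q)$. By the ε-net theorem [12, 13], some set $X\subseteq Z$ of at most
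$$M=O\Big(\frac{q\log q}{\gamma}\log\frac1\gamma\Big)$$
points meets every such intersection of $w$-measure at least $\gamma$. Take $q=\lceil C_1\log(1/\gamma)\rceil$, with the constant $C_1$ large enough that $M<2^q$. Neither $q$ nor $M$ depends on $g$ or $w$.

Call $b$ the *champion* of a nonempty set $Y\subseteq X$ if, for every other site $b'$ of the group, $b$ precedes $b'$ at more than half of the points of $Y$. Each $Y$ has at most one champion, so at most $2^M$ sites are champions of some set. Give these sites empty lists.

For any other site $b$, start with $Y=X$. While $Y$ is nonempty, some $b'$ precedes $b$ on at least half of $Y$. Make $b'$ a rival of $b$ and delete those points from $Y$. After at most $q$ steps $Y$ is empty. The set where $b$ is unbeaten then misses $X$, so its $w$-measure is less than $\gamma$.

The expected number of unbeaten sites at a point drawn from $w$ is therefore at most $\gamma g+2^M$. This is at most $2\gamma g$ when $g$ is large.

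**Lists for all points.** By the minimax theorem, there is a distribution over list assignments under which the expected number of unbeaten sites is at most $2\gamma g$ at every point of $Z$. Draw the list of each site independently from its marginal in this distribution. Whether a site is unbeaten depends only on its own list, so the expectations are unchanged.

By Hoeffding's inequality, a fixed point has more than $3\gamma g=g/D$ unbeaten sites with probability at most $e^{-2\gamma^2g}$. Since $|Z|=g^{O(1)}$, a union bound completes the proof for large $g$. $\square$

### A.2 Proof of Lemma 3.3

Put $t_l=(\xi/m)((1+\theta)^l-1)$ for $l=1,\dots,K$, so that $t_K\ge2$. For an ordered pair of sites $(b,b')$, its *bisector* is the boundary of the set where $b'$ precedes $b$. Its $K$ *level surfaces* are the boundaries of the sets $\{f_b-f_{b'}\le t_l\}$. By (S1), Lemma 3.2 applies to these surfaces. On a connected set that misses one of them, the corresponding comparison is constant.

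Fix a large constant $D$, and take $q$ and $g$ from Lemma 3.1. We build a search tree. Each node has a set $J$ of *active* sites, a list $\mathcal P$ of *pending* surfaces, and the potential $\Psi=K|J|+|\mathcal P|$. At the root, $J=S$ and $\mathcal P$ is empty.

**Phase 1.** Suppose $\Psi\ge KgD$. Assign rivals within $J$ by Lemma 3.1. Form a collection consisting of

- $K$ copies of the bisector of each site–rival pair;
- the $K$ level surfaces of each such pair;
- the pending surfaces.

It has at most $2q\Psi$ members. Apply Lemma 3.2 and create one child for each component $\Omega$. We never clip a surface to a component, so $C$ stays independent of $D$ throughout the recursion.

At the child for $\Omega$, treat each $b\in J$ as follows.

- If $\Omega$ meets the bisector of $b$ and one of its rivals, then $b$ is *undecided* and stays active.
- Otherwise, if a rival $b'$ precedes $b$ throughout $\Omega$, then $b$ *retires* with *parent* $b'$. The level surfaces of $(b,b')$ that meet $\Omega$ become pending.
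- Otherwise $b$ is unbeaten throughout $\Omega$ and stays active.

An old pending surface stays pending if it meets $\Omega$.

At most $2Cq\Psi/D$ members of the collection meet $\Omega$. Each undecided site accounts for at least $K$ of them, and each pending surface of the child accounts for a further one. At most $|J|/D+g$ sites fall in the third case. The potential of the child is therefore at most
$$\frac{2Cq\Psi}{D}+\frac{K|J|}{D}+Kg\le\frac{2Cq+2}{D}\,\Psi .$$

A node has at most $CD^d$ children and is processed in $O(\Psi)$ expected time. Since $q=O(\log D)$,
$$\frac{\log(CD^d)}{\log\big(D/(2Cq+2)\big)}\longrightarrow d\qquad\text{as }D\to\infty .$$
Choose $D$ so that this ratio lies between $d$ and $d+\eta/2$. The root has potential $Km$. Thus Phase 1 has depth $O(\log m)$, creates $O(m^{d+\eta/2})$ nodes, and takes $O(Km^{d+\eta/2})$ expected time.

**Phase 2.** Once $\Psi<KgD$, there are $O(1)$ active sites and $O(K)$ pending surfaces. Make the bisectors and level surfaces of all ordered pairs of active sites pending as well. Apply Lemma 3.2 recursively to the pending surfaces, passing to each child those that meet its component, until none remain. Each such subtree has depth $O(\log K)$. Its size and expected construction time are $O(K^{d+\eta/2})$.

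The *region* of a leaf is the intersection of $Q$ with the components along its path. The regions are disjoint and cover $Q$ apart from the zero sets of the partitioning polynomials.

**Property 1.** Consider a nonempty region. The order of its final active sites is constant on it. Let $b^\circ$ be the first of them, and make it the parent of the other active sites. Every site except $b^\circ$ now has a parent that precedes it throughout the region. The parent relation is therefore a tree rooted at $b^\circ$, and $u_S=f_{b^\circ}$ on the region.

For a site $b$ with parent $b'$, the function $x=f_b-f_{b'}$ takes values in $[0,2]$ on the region. Its comparison with every $t_l$ is constant there, because each level surface of $(b,b')$ misses some component on the path. Thus any two points $a,a'$ of the region satisfy
$$x(a)+\xi/m\le(1+\theta)\big(x(a')+\xi/m\big).$$
The slack $s_S(\cdot,b)$ is the sum of fewer than $m$ such functions, along the path from $b$ to $b^\circ$. Summing the inequalities, and increasing the additive term on both sides to $\xi$, gives $s_S(a,b)+\xi\le(1+\theta)(s_S(a',b)+\xi)$. The reverse inequality follows by symmetry.

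**Properties 2 and 3.** A region is an intersection of $O(\log(mK))$ sets of constant complexity. By (S2) it splits into $\log^{O(1)}(mK)$ cells of constant complexity, of which we keep the open ones. This factor is absorbed by $(mK)^{\eta/2}$. To locate a point $a$, descend the tree in constant time per level. Then $u_S(a)$ is the minimum of $f_b(a)$ over the $O(1)$ final active sites. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $\ell(S,a,b)$ be the length of the path from $(S,a)$ to a sink $b\in S$. We claim that $\ell(S,a,b)\approx_{j\theta}s_S(a,b)$ when $S$ has height at most $j$. Both sides vanish at a leaf. Otherwise let $(S',a')$ be the next vertex on the path. By induction and Lemma 3.3,
$$\ell(S',a',b)\approx_{(j-1)\theta}s_{S'}(a',b)\approx_\theta s_{S'}(a,b).$$
Adding $u_{S'}(a)-u_S(a)\ge0$ to both ends proves the claim.

For $a$ in a root region $X$, one more use of Lemma 3.3 gives $\ell\approx_{1/4}s$, where $\ell=\ell(\bar B,a_X,b)$ and $s=s_y(a,b)$. For the source $*$ we have $\ell=s$. Since $\frac34e^{1/4}\le1$ and $\frac34e^{-1/4}\ge\frac12$,
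$$\tfrac12s-\tfrac14\xi\le\tfrac34\ell\le s+\xi .$$
A path has at most $H$ arcs, so rounding lowers its cost by at most $\xi/2$. $\square$

### B.2 Proof of Lemma 4.2

We use [8, Theorem 1.1]. On a graph with $N$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $W$ in absolute value, it computes an exact minimum-cost flow deterministically in $N^{1+o(1)}\log U\log W$ time.

Round all supplies and demands down to multiples of $\zeta=\xi/(9N)$. Then reduce the larger side, again by multiples of $\zeta$, until the totals agree. Each side loses at most $N\zeta$. Give the arcs capacities larger than the total supply. After scaling, all data are integers of size $(N/\xi)^{O(1)}$. Compute a minimum-cost flow, and let $V$ be its cost in the original units.

**The weights.** The residual graph has no negative cycle. Add a vertex with a zero-cost arc to every other vertex, and let $\phi$ denote distances from it. These distances can be found with one more minimum-cost flow. Send a unit from the new vertex to each other vertex, with non-binding capacities. The support of the flow reaches every vertex and consists of shortest-path arcs.

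Every arc $(v,v')$ of the network has cost at least $\phi(v')-\phi(v)$, with equality if it carries flow. Let $h$ be the restriction of $\phi$ to the sinks. For a source $X$ we have $\min_b(\tilde s(X,b)-h(b))\ge-\phi(X)$. Hence the dual value of $h$ for the rounded masses is at least $V$.

By Lemma 4.1, $0\le\tilde s\le3$, so we may clip $h$ to $[0,3]$. Restoring the true masses then changes the dual value by at most $6N\zeta$. Thus $\mathcal D_{\tilde s}(h)\ge V-6N\zeta$.

**The coupling.** Decompose the flow into at most $N$ paths of at most $H$ arcs each. Match the supplies and demands lost in rounding greedily, at an additional cost of at most $3N\zeta$. Every point of a region splits its mass among the sites in the proportions found for that region. The result is an exact coupling $\pi$ with
$$\int\tilde s\,d\pi\le V+3N\zeta\le\mathcal D_{\tilde s}(h)+\xi .\qquad\square$$

## C Proofs for Section 5

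### C.1 Proof of Lemma 5.1

Let $m=\lfloor n/k\rfloor$, $N=m^k$, $G=N^2$ and $\gamma=\rho/(2G+2)$. Let $\mathcal R$ be the class of allowed queries, which is closed under translation. Given integer shifts $t_{l,i}\in[G]$, use the weights $y_{l,i}=y^0_{l,i}+2\gamma t_{l,i}$.

For a tuple $I$ and $\omega\in\{0,1\}^k$, put $a_{I,\omega}=P_I(h)$, where
$$h_1=2\gamma(t_{1,i_1}+\omega_1),\qquad h_l=2\gamma(t_{l,i_l}-\omega_l)+\gamma\quad(l\ge2).$$
By (T1), the values of $c-y$ at this point are

- $r+2\gamma\omega_1$ for the site $b_I:=b_{1,i_1}$;
- $r+\gamma-2\gamma\omega_l$ for the site $b_{l,i_l}$, $l\ge2$;
- at least $r+\rho$ for all other sites.

So $b_I$ beats every other site by at least $\gamma$ when $\omega=0$, and loses to some site by at least $\gamma$ when $\omega\ne0$.

**Choosing the shifts.** Say that $R\in\mathcal R$ *detects* $I$ if $\sum_\omega(-1)^{|\omega|}\mathbf 1_R(a_{I,\omega})\ne0$. We show that, for some choice of shifts, every $R$ detects only $O(1)$ tuples.

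Choose the shifts independently and uniformly. Fix $R$, $I$ and all shifts except $t=t_{l,i_l}$. Pair the terms of the sum that differ only in $\omega_l$. By (T2), each pair compares $\mathbf 1_R$ at positions $t$ and $t\pm1$ of a monotone sequence on a line. Since $\mathbf 1_R$ changes $O(1)$ times along a line, $R$ detects $I$ with conditional probability at most $C_2/G$, for a constant $C_2$.

Call a sequence of tuples *fresh* if each uses a site that no earlier one uses. By induction, a fixed $R$ detects all tuples of a fixed fresh sequence of length $j$ with probability at most $(C_2/G)^j$.

Over all choices of shifts, there are at most $2^kNG^k\le N^{2k+2}$ possible points $a_{I,\omega}$. Detection depends only on which of these points lie in $R$. By (S3), there are at most $N^{(2k+2)v}$ cases to consider. Take $j=(2k+2)v+1$. The probability that some $R$ detects a fresh sequence of length $j$ is at most
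$$N^{(2k+2)v}\cdot N^j\cdot(C_2/N^2)^j=C_2^j/N<1$$
for large $n$. Fix shifts for which this does not happen.

For any $R$, a maximal fresh sequence of detected tuples has fewer than $j$ members. Every detected tuple uses only sites that appear in this sequence. Hence $R$ detects at most $j^k=O(1)$ tuples.

**The instances.** Let $Q$ be a cube of constant size that contains the unit neighborhoods of all points $P_I(h)$. Let $\mu_0$ be uniform on $Q$. Let $\nu(b)$ be the $\mu_0$-mass of the weighted Voronoi cell of $b$ under $y$, with ties broken by index. Take a constant $\lambda\ge1+\max_{Q\times B}c$.

Choose $\gamma'=\Theta(\gamma)$ so that translating a point $a_{I,\omega}$ by a vector in $[0,\gamma']^d$ keeps it in $Q$ and changes each cost by at most $\gamma/4$. The margins above then remain at least $\beta=\gamma/2$. Divide $[0,\gamma']^d$ into $N^d$ congruent cubes. For such a cube $E$ and a tuple $I$, define
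$$d\mu_{I,E}=\Big(1+2^{-k}\sum_\omega(-1)^{|\omega|}\mathbf 1_{a_{I,\omega}+E}\Big)\,d\mu_0 .$$
This is a probability measure whose density relative to $\mu_0$ lies in $[\frac12,\frac32]$. Each cube $a_{I,\omega}+E$ has the same $\mu_0$-mass $w=n^{-O(1)}$. Set $\varepsilon=2^{-k-2}w\beta$.

**A query rarely sees the perturbation.** Choose $I$ and $E$ uniformly and independently, and let $e$ be the center of $E$. If $\mu_{I,E}(R)\ne\mu_0(R)$, then either $\partial R$ meets one of the $2^k$ cubes $a_{I,\omega}+E$, or $R-e$ detects $I$.

A hypersurface of constant degree meets $O(N^{d-1})$ cubes of an $N\times\dots\times N$ grid, by the bound on the volume of its neighborhood in [18]. So the first event has probability $O(1/N)$ for each $I$. The second has probability $O(1/N)$ for each $E$, by the choice of shifts.

**No output serves both instances.** Suppose an output is an $\varepsilon$-close plan for $\mu_0$, and let $z$ be the mass it leaves untransported. Complete it to a coupling $\pi$ of $\mu_0$ and $\nu$. By the choice of $\lambda$, this lowers its value by at least $z$. The Voronoi assignment is a coupling with zero slack, so identity (1), applied without dummy points, gives
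$$z+\int s_y\,d\pi\le\varepsilon .$$
The same inequality holds for the $1$-partial problem, with $z=0$.

It follows that $b_I$ receives mass at least $\nu(b_I)-\varepsilon$. By the margins, all but $\varepsilon/\beta$ of the mass of $a_{I,0}+E$ goes to $b_I$. At most $\varepsilon/\beta$ of the mass of each other cube $a_{I,\omega}+E$ goes to $b_I$. Under $\mu_{I,E}$, the same output therefore sends $b_I$ a mass of at least
$$\nu(b_I)-\varepsilon+2^{-k}w-\varepsilon/\beta>\nu(b_I).$$
So it is not a transport plan for $\mu_{I,E}$.

**Conclusion.** Consider an algorithm that makes at most $T$ queries. Run it with the same random choices on $\mu_0$ and on a random $\mu_{I,E}$. The queries made on $\mu_0$ do not depend on $(I,E)$, so the two runs differ with probability $O(T/N)$. If they agree and the output is correct for $\mu_0$, then it is wrong for $\mu_{I,E}$. The success probability on $\mu_{I,E}$ is thus at most $\frac13+O(T/N)$. This forces $T=\Omega(N)=\Omega(n^k)$. $\square$

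### C.2 Proof of Lemma 5.2

**The cost $(\langle a,b\rangle-1)^2$.** Let $e_1,\dots,e_d$ be the standard basis. Put $x_i=1+i/m$, $b_{l,i}=e_l/x_i$, $y^0=0$ and $\rho=1/(64m^2)$. Let $P_I(h)$ be the point $a$ with coordinates $a_l=x_{i_l}(1+\sqrt{h_l})$. Property (T2) is immediate, and $f_{l,i_l}(a)=h_l$.

We have $|a_l-x_{i_l}|\le1/(4m)$. For $i\ne i_l$, this gives $|a_l/x_i-1|\ge3/(8m)$, and hence $f_{l,i}(a)\ge9\rho$. Thus (T1) holds with $r=0$.

**The cost $\|a-b\|^p$ in the plane.** The first family of sites will have thin horizontal strips as cells. Each site of the second family will cut across all these strips.

Choose $\kappa\in(0,1)$ such that
$$\psi(\kappa):=\kappa^{-(p-2)/(p-1)}\big(1+(p-2)\kappa^2\big)>p-1 .$$
For $p>2$ this holds near $0$. For $1<p<2$ it holds just below $1$, because $\psi(1)=p-1$ and $\psi'(1)=p-2<0$. Put
$$R=\kappa^{-1/(p-1)},\qquad b^\star=\big(1-R\kappa,\;R\sqrt{1-\kappa^2}\big),\qquad g(x)=\|(x,0)-b^\star\|^p-x^p-(R^p-1).$$
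Differentiation gives $g(1)=g'(1)=0$ and $g''(1)=p(\psi(\kappa)-(p-1))>0$. So there is a constant $\delta\in(0,\frac12]$ such that $g(x)=\Theta((x-1)^2)$ on $[1-\delta,1+\delta]$.

Let $x_j=1+\delta j/(2m)$ and $\rho=m^{-13}$. Define
$$b_{1,i}=(0,\,im^{-6}),\quad y^0_{1,i}=0,\qquad b_{2,j}=x_jb^\star,\quad y^0_{2,j}=x_j^p(R^p-1)+m^{-4}.$$
Fix $I=(i,j)$, and consider the points $(x,im^{-6})$ with $x_j\le x\le x_j+m^{-3/2}$. At these points,
$$f_{1,i}=x^p,\qquad f_{1,i'}\ge x^p+\Omega(m^{-12})\quad(i'\ne i),$$
and for every $j'$,
$$f_{2,j'}=x^p+x_{j'}^p\,g(x/x_{j'})-m^{-4}+O(m^{-5}).$$
For $j'\ne j$ and large $m$, the last expression is at least $x^p+\Omega(m^{-2})$.

The continuous function $F(x)=f_{2,j}-x^p$ is at most $-m^{-4}/2$ at the left endpoint and at least $\Omega(m^{-3})$ at the right endpoint. Define $P_I(h)=(x,im^{-6})$, where $x$ is the first point of the interval with $F(x)=h_2-h_1$. This point exists and is monotone in $h_2-h_1$, which gives (T2). The estimates above give (T1) with $r=x^p-h_1$. $\square$
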